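# Compound Poisson Point Processes, Self-Normalization and a Gaussian Bound for the Upper Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent centred integrals of non-negative functions with respect to discrete compound Poisson point processes. The cluster laws may all be different, and only finite means are assumed. We prove that $T=\sum X_i/(\sum X_i^2)^{1/2}$ satisfies
$$P(T\ge x)\le(1+C/x^2)\,(1-\Phi(x))$$
for every $n$ and every $x>0$, with an absolute constant $C$. The bound holds for a convolution-closed class of laws that also contains all symmetric laws, and over this class the order $x^{-2}$ is optimal. It rests on the sharp inequality $\mathrm E e^{X-X^2/2}\le1$. No such bound exists for the lower tail. For signed integrands of mean zero, bounded by a fixed multiple of their root mean square, we obtain a two-sided sub-Gaussian bound with no moment condition on the clusters. We apply the results to the KKT conditions of count regressions and to Student's test.

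## 1. Introduction

Concentration inequalities for weighted sums of counts determine the tuning of high-dimensional count regressions. For Poisson data, the Bernstein inequality of Reynaud-Bouret (2003) leads to the data-driven Lasso weights of Ivanoff, Picard and Rivoirard (2016). Over-dispersed counts are usually compound Poisson, and their cluster law is unknown. The inequalities of Houdré (2002) then require exponential moments. Those of Kontoyiannis and Madiman (2006) give polynomial tails under polynomial moments.

Zhang and Wu (2019) sought an exponential inequality for the upper tail, valid at all levels, that requires only a finite mean cluster size $\sum_k k\alpha_k$. Their Theorem 3.1 asserts one with a deterministic threshold, but that statement cannot hold. If $\alpha_k\propto k^{-3}$ and the total intensity is one, the total count is at least $k$ with probability at least $1-e^{-\alpha_k}$, which decays polynomially. (Their proof optimizes a single Chernoff parameter separately for each cluster size.) We show that their aim can be reached under their moment assumption if the sum is divided by its own quadratic variation. For non-negative weights, the resulting bound is the Gaussian tail itself, up to a factor tending to one.

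Bounds of this kind are classical under symmetry. Efron (1969) reduced the self-normalized sum of symmetric variables to a Rademacher sum. Pinelis (1994) bounded its tail by a constant multiple of the Gaussian tail, and Bentkus and Dzindzalieva (2015) found the best constant. Pinelis (2012) obtained the factor $1+C/x$. The reduction conditions on $|X_1|,\dots,|X_n|$, and is not available for skewed counts.

Without symmetry, the known results have a different form.

- Shao (1997) gives logarithmic asymptotics for a fixed law.
- Jing, Shao and Wang (2003) obtain Gaussian tail ratios in a range of $x$ governed by a Lyapunov ratio.
- Pinelis (2007) treats bounded asymmetry through modified statistics.
- The bounds of Fan and Wang (2018) involve a lower bound on the summands and a prescribed range for the normalizer.
- Walther (2021) treats studentized contrasts of identically distributed observations.

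The closest work is that of Bercu and Touati (2008). They extended the inequality
$$\mathrm E\exp(\lambda X-\lambda^2X^2/2)\le1\qquad(\lambda>0),\tag{1}$$
used by de la Peña (1999) for symmetric $X$, to variables that are *heavy on left*. That class is not closed under convolution, and it excludes even some centred Poisson laws. Moreover, (1) controls only one scale $\lambda$ at a time.

We remove both limitations. First, (1) holds, with a remainder term, for every sum of independent variables that are heavy on left, and hence for every centred compound Poisson law with positive jumps. The proof uses a geometric property of Gaussian mixtures. Second, independence allows all scales to be controlled together, with the factor $1+C/x^2$. In the symmetric case this improves the order of the factor in Pinelis (2012), although our constant is not explicit.

The paper is organized as follows. Section 2 introduces the classes of laws and characterizes sub-Gaussian self-normalized sums. Section 3 contains the concentration inequalities, and Section 4 the applications. Two longer proofs are in the Appendix.

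## 2. Compound Poisson point processes and self-normalized sums

### 2.1 Definitions and preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letter $C$ denotes a positive absolute constant that may change from line to line. For random variables $X_1,\dots,X_n$ put
$$S=\sum_iX_i,\qquad V=\Big(\sum_iX_i^2\Big)^{1/2},\qquad T=S/V,$$
with $T=0$ when $V=0$. Throughout,
$$g(u)=e^{u-u^2/2}=1+u-u^3/3+O(u^4).$$

**Definition 2.1.** Let $\Lambda$ be a $\sigma$-finite measure and $\alpha=(\alpha_k)_{k\ge1}$ a probability vector. The *discrete compound Poisson point process* (DCPP) with intensity $\Lambda$ and cluster law $\alpha$ is $CP=\sum_kkN_k$, where the $N_k$ are independent Poisson random measures with mean measures $\alpha_k\Lambda$. Its value on a set of finite intensity is a *discrete compound Poisson* (DCP) variable.

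Poisson and negative binomial (NB) variables are DCP.

**Definition 2.2.** A random variable $Y$ is *heavy on left* if
$$\mathrm E\max(-b,\min(Y,b))\le0\quad\text{for all }b>0.$$
We write $X\in\mathcal R$ if $X$ is a limit in distribution of finite sums of independent variables that are heavy on left.

The first notion is that of Bercu and Touati (2008), without their requirement that $Y$ be centred. A centred Poisson variable with parameter $0.9$ is not heavy on left, because it is positive with probability greater than $1/2$. The class $\mathcal R$ is closed under positive scaling, independent sums and limits in distribution.

**Proposition 2.1.** *The class $\mathcal R$ contains every symmetric variable and every integrable, centred, infinitely divisible variable whose Lévy measure is carried by $(0,\infty)$. In particular it contains*
$$X=\int f\,(dCP-\mu\,d\Lambda)\tag{2}$$
*whenever $\mu=\sum_kk\alpha_k<\infty$, $f\ge0$ and $\int f\,d\Lambda<\infty$.*

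*Proof.* Symmetric variables are heavy on left. So is a centred Bernoulli variable with parameter $p\le1/2$, since $p\min(1-p,b)\le(1-p)\min(p,b)$. The Poisson limit theorem therefore puts every centred Poisson variable in $\mathcal R$. By the Lévy–Khintchine formula, each infinitely divisible variable in the statement is a limit of independent sums of a centred Gaussian variable and finitely many positive multiples of centred Poisson variables. ∎

### 2.2 A characterisation of sub-Gaussian self-normalized sums

For $c\ge1$, write $X\in\mathcal C_c$ if
$$\mathrm E\exp(\lambda X-c\lambda^2X^2/2)\le1\quad\text{for all }\lambda>0.$$
This is a one-sided form of the canonical assumption of de la Peña, Klass and Lai (2004). The class $\mathcal C_c$ is closed under mixtures, non-negative scaling and limits in distribution.

**Theorem 2.1.** *Let $c\ge1$.*

*(a) If $X_1,\dots,X_n\in\mathcal C_c$ are independent, then $P(T\ge\sqrt c\,x)\le8xe^{-x^2/2}$ for all $x\ge1$.*

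*(b) Conversely, suppose that for some polynomial $\Pi$, i.i.d. copies of $X$ satisfy $P(T\ge\sqrt c\,x)\le\Pi(x)e^{-x^2/2}$ for all $n$ and all $x\ge1$. Then $X\in\mathcal C_c$.*

The proof is in the Appendix. Giné, Götze and Mason (1997) showed that stochastically bounded self-normalized i.i.d. sums are sub-Gaussian. Theorem 2.1 decides exactly which constants $c\ge1$ are valid for the upper tail. Part (a) has no martingale version, as a stopped simple random walk and the law of the iterated logarithm show.

## 3. Concentration inequalities for compound Poisson point processes

### 3.1 Non-negative integrands

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ such that every $X\in\mathcal R$ satisfies*
$$\mathrm Ee^{X-X^2/2}\le1-\kappa\,\mathrm E\min(X^4,1).\tag{3}$$
*In particular $\mathcal R\subset\mathcal C_1$.*

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n$, all independent $X_1,\dots,X_n\in\mathcal R$ and all $x>0$,*
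$$P(T\ge x)\le\Big(1+\frac C{x^2}\Big)\bar\Phi(x).\tag{4}$$

Theorem 3.2 is proved in the Appendix. With Proposition 2.1 and Theorem 2.1, these theorems give the following.

**Corollary 3.1.** *Let $CP_1,\dots,CP_n$ be independent DCPPs with arbitrary intensities $\Lambda_i$ and arbitrary cluster laws of finite means $\mu_i$. Let $f_i\ge0$ be $\Lambda_i$-integrable, and put $X_i=\int f_i\,(dCP_i-\mu_i\,d\Lambda_i)$. Then (4) holds. For $x\ge1$ we also have the explicit bound $P(T\ge x)\le8xe^{-x^2/2}$.*

**Remark 1 (sharpness).** The coefficient $1/2$ in (1) cannot be lowered for any non-zero centred variable of finite variance, as one sees by letting $\lambda\to0$. The leading constant $1$ in (4) is forced by the central limit theorem, already for Poisson counts.

The order $x^{-2}$ is optimal over $\mathcal R$. Take $n$ Rademacher variables and an atom $x$ of $T$, with $n\sim x^6/36\to\infty$. By Stirling's formula, uniformly over atoms $y\in[x,x+1]$,
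$$P(T=y)=2n^{-1/2}\varphi(y)\{1-(3+o(1))x^{-2}\}.$$
By convexity of $\varphi$ on $[1,\infty)$,
$$\sum_{j\ge0}2n^{-1/2}\varphi(x+2jn^{-1/2})\ge\bar\Phi(x)+n^{-1/2}\varphi(x),$$
and the terms beyond $x+1$ are negligible. Hence $P(T\ge x)\ge\{1+(3+o(1))x^{-2}\}\bar\Phi(x)$.

**Remark 2 (the lower tail).** Take i.i.d. NB counts with mean $1$ and variance $1+1/\theta$. As $\theta\to0$, all $n$ counts vanish with probability tending to one, and then $T=-\sqrt n$. So Corollary 3.1 is necessarily one-sided.

The proof of Theorem 3.1 uses two lemmas. Write $\mathsf A_hf(u)=\{f(u+h)+f(u-h)\}/2$.

**Lemma 3.1.** *There is $\varepsilon\in(0,1)$ such that $D_0=g-1+\varepsilon(1-g)^4$ has the following property. For every $h>0$ there is $\gamma_h\in[0,1]$ with $\mathsf A_hD_0\le\gamma_hD_0$ on $\mathbb R$.*

*Proof.* Put $v=|u-1|$ and $y=1/g(u)=e^{(v^2-1)/2}$. Then $\mathsf A_hg(u)=g(u)e^{-h^2/2}\cosh(hv)$. Let $h_1$ be the positive root of $h\tanh h=1$, so that $h_1<5/4$.

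*Case $h\le h_1$.* Set
$$\alpha=e^{-h^2/2}\cosh h,\qquad\beta=he^{-h^2/2}\sinh h.$$
Then $0<\beta\le\alpha<1$. Regard $F=e^{-h^2/2}\cosh(hv)-(h^2/5)\log y$ as a function of $y$. With $\omega(v)=\sinh(hv)/(hv)\ge1$,
$$\frac{dF}{dy}=\frac{h^2}{y}\Big(e^{-h^2/2}\omega(v)-\frac15\Big).$$
The inequality $\coth t-1/t\le t/3$ gives $\omega'\le h^2v\omega/3$. So the derivative of $dF/dy$ with respect to $v$ is at most
$$\frac{h^2v}{y}\Big\{\frac15-e^{-h^2/2}\Big(1-\frac{h^2}3\Big)\Big\},$$
which is non-positive for $h\le5/4$. Thus $F$ is concave in $y$ and lies below its tangent at $y=1$, that is, $F\le\alpha+(\beta-h^2/5)(y-1)$. Multiplying by $g$ gives
$$\mathsf A_hg-1\le(1-\beta)(g-1)-(1-\alpha)g-\frac{h^2}5(1-g+g\log g).\tag{5}$$

We have $1-\alpha\ge h^4/C$ and $g+(1-g)^2\ge3/4$. Since $g\le\sqrt e$, we also have $1-g+g\log g\ge(1-g)^2/4$. So the two terms subtracted in (5) add up to at least $C^{-1}h^2\{h^2+(1-g)^2\}$.

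Let $B=(1-g)^4$. Then $|B''|\le C(1-g)^2$, the function $g$ is Lipschitz, and $\beta\le Ch^2$. Taylor's formula gives
$$\mathsf A_hB-(1-\beta)B\le Ch^2\{h^2+(1-g)^2\}.$$
For small $\varepsilon$, the claim follows with $\gamma_h=1-\beta$.

*Case $h>h_1$.* At $h_1$ we have $\alpha=\beta=:\alpha_*<1$, so (5) gives $\mathsf A_{h_1}g\le\alpha_*$. Contracting two points at distance $2h$ towards the mode $1$, by the factor $h_1/h$, does not decrease $g$ at either point. Hence $\mathsf A_hg\le\alpha_*$. Since $B\le1$, the claim follows with $\gamma_h=0$ when $\varepsilon\le1-\alpha_*$. ∎

The inequality of Lemma 3.1 is linear, so it passes to every mixture of translates of $D_0$. The next lemma shows what it implies about the shape of such a mixture.

**Lemma 3.2.** *Let $D$ be bounded and continuous, with $D\le0$ on $(-\infty,0]$ and*
$$\mathsf A_hD\le\max(D,0)\quad\text{for all }h>0.\tag{6}$$
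*If $Y$ is heavy on left, then $\mathrm ED(Y+u)\le0$ for all $u\le0$.*

*Proof.* We may assume that $\{D>0\}$ is not empty. By (6), this open set contains the midpoint of any two of its points. It is therefore an interval, with left endpoint $u_0\ge0$, and $D(u_0)=0$. Again by (6), $D$ is concave on this interval. Consequently
$$\psi(t)=\max_{0\le r\le t}D(u_0+r)\qquad(t\ge0)$$
is bounded, continuous, non-decreasing and concave, with $\psi(0)=0$. Extend $\psi$ to an odd function.

For $0\le r\le t$, the midpoint of $u_0-t$ and $u_0+r$ is at most $u_0$. So (6) gives $D(u_0-t)\le-D(u_0+r)$, and hence $D(u_0-t)\le-\psi(t)$. We conclude that
$$D(u)\le\psi(u-u_0)\le\psi(u)\qquad\text{for all }u\in\mathbb R.$$
Finally, $\psi(u)=\int\max(-b,\min(u,b))\,\pi(db)$, where $\pi=-\psi''$ is a positive measure on $(0,\infty)$ with $\int b\,\pi(db)=\sup\psi<\infty$. For $u\le0$, Fubini's theorem gives $\mathrm ED(Y+u)\le\mathrm E\psi(Y)\le0$. ∎

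*Proof of Theorem 3.1.* Let $Y_1,Y_2,\dots$ be independent and heavy on left, and put $D_k(u)=\mathrm ED_0(Y_1+\dots+Y_k+u)$. By Lemma 3.1, every $D_k$ satisfies (6). Since $g\le1$ on $(-\infty,0]$, we have $D_0\le0$ there. Independence gives $D_{k+1}(u)=\mathrm ED_k(Y_{k+1}+u)$. By Lemma 3.2 and induction, $D_k\le0$ on $(-\infty,0]$ for all $k$. As $D_0$ is bounded and continuous, we may pass to limits in distribution:
$$a:=1-\mathrm Eg(X)\ge\varepsilon\,\mathrm E(1-g(X))^4\ge0\qquad(X\in\mathcal R).\tag{7}$$

It remains to handle the zero of $1-g$ at $u=2$. Let
$$H(u)=8\{g(u/2)-1\}+\tfrac12\{g(2u)-1\}-5\{g(u)-1\}.$$
Applying (7) to $X/2$ and $2X$ gives $\mathrm EH(X)\le5a$. The function $H$ is bounded, is $O(u^4)$ at the origin, and has $H(2)>4$. The function $(1-g)^4$ is equivalent to $u^4$ at the origin, tends to $1$ at $\pm\infty$, and vanishes only at $0$ and $2$. Thus $\min(u^4,1)\le H(u)+C(1-g(u))^4$. Taking expectations gives $\mathrm E\min(X^4,1)\le(5+C/\varepsilon)a$. ∎

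### 3.2 Signed integrands

Signed integrands produce jumps that may be skewed in either direction. We treat them with a second closure property, which needs no assumption on skewness.

**Theorem 3.3.** *Let $c\ge5/2$. If $X,Y\in\mathcal C_c$ are independent, then $X+Y\in\mathcal C_c$. Consequently, the compound Poisson sums with jump variable $J$ belong to $\mathcal C_c$ at every intensity if and only if $J\in\mathcal C_c$.*

*Proof.* Put $z=c^{-1/2}$ and $K(u)=e^{zu-u^2/2}$. Then $z^2e^{z^2/2}\le1/2$, and $X\in\mathcal C_c$ means that $\mathrm EK(\lambda X)\le1$ for all $\lambda>0$. Let $L(u)=1/K(u)-1+zu$. We first show that
$$z^2(e^{-uv}-1+uv)\le L(u)L(v)\qquad(u,v\in\mathbb R).\tag{8}$$

Both sides vanish on the coordinate axes, together with their first derivatives. By Taylor's formula in each variable, it suffices to compare the derivatives $\partial_u^2\partial_v^2$. After multiplication by $K(u)K(v)$, that comparison reads
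$$z^2K(u+v)\{(2-uv)^2-2\}\le\{1+(u-z)^2\}\{1+(v-z)^2\}.$$
Put $t=u+v-z$ and $w=1+zt-uv$. The right side equals $w^2+(t-z)^2$, while
$$(2-uv)^2-2=(w+1-zt)^2-2\le2w^2+2(z^2t^2-2zt)\le2w^2+2(t-z)^2.$$
Since $z^2K\le1/2$, this proves (8).

Suppose now that $\mathrm EK(U)=1$. Set $u=U$ in (8), multiply by $K(U)K(v)$, and take expectations. Using $K'(u)=(z-u)K(u)$, we obtain
$$\mathrm EK(U+v)-1\le z^{-1}\,\mathrm EK'(U)\,\{K(v)-1\}.\tag{9}$$
For $r\ge0$, completing the square gives
$$K(u-r)\le K\big(zu/(z+r)\big).\tag{10}$$

Fix $\lambda>0$ and let $G(r)=\mathrm EK(\lambda X+r)$. We must show that $\mathrm EG(\lambda Y)\le1$, so we may assume that $G>1$ somewhere. By (10), $G\le1$ on $(-\infty,0]$. Hence $r_0=\inf\{G>1\}$ satisfies $r_0\ge0$, $G(r_0)=1$ and $G'(r_0)\ge0$. Apply (9) with $U=\lambda X+r_0$, and then (10):
$$\mathrm EG(\lambda Y)-1\le z^{-1}G'(r_0)\{\mathrm EK(\lambda Y-r_0)-1\}\le0.$$

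A compound Poisson sum is a limit of sums of independent variables, each a mixture of $J$ and $0$. This gives the "if" part of the last assertion. The converse follows by differentiating at intensity zero. ∎

**Corollary 3.2.** *Let $CP_1,\dots,CP_n$ be independent DCPPs with finite non-zero intensities $\Lambda_i$ and arbitrary cluster laws, possibly of infinite mean. Let $\pi_i$ be $\Lambda_i$ normalized to a probability measure. Suppose that for some $\rho\ge1$,*
$$\int f_i\,d\pi_i=0,\qquad\|f_i\|_\infty^2\le\rho^2\int f_i^2\,d\pi_i<\infty.$$
*Then $X_i=\int f_i\,dCP_i$ satisfy*
$$P\Big(|T|\ge\frac{2+\rho}{\sqrt2}\,x\Big)\le16xe^{-x^2/2}\qquad(x\ge1).$$

*Proof.* Let $c=(2+\rho)^2/2$, which exceeds $5/2$. We show that $\xi\in\mathcal C_c$ whenever $\mathrm E\xi=0$, $\mathrm E\xi^2=1$ and $|\xi|\le\rho$.

Let $dP'\propto e^{\lambda\xi-c\lambda^2\xi^2/2}dP$, and put $m=\mathrm E'\xi$, $w=\mathrm E'\xi^2$ and $t=|m|/\sqrt w\le1$. Define $d\ge0$ by $d^2=\int(\sqrt{dP'}-\sqrt{dP})^2$, and recall that $d^2\le\mathrm{KL}(P'\|P)$. The Cauchy–Schwarz and triangle inequalities give
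$$|m|\le d(1+\sqrt w),\qquad1\le\sqrt w+\rho d.$$
If $w\ge1$, then $t\le2d$. If $w<1$, then $t\le|m|+t\rho d\le(2+\rho)d$. In both cases
$$\log\mathrm Ee^{\lambda\xi-c\lambda^2\xi^2/2}=\lambda m-\frac{c\lambda^2w}2-\mathrm{KL}(P'\|P)\le\frac{t^2}{2c}-d^2\le0.$$

The jumps of $\pm X_i$ have the form $\pm Zf_i(U)$, where $U\sim\pi_i$ and the cluster size $Z$ is independent of $U$. Conditioning on $Z$ shows that they lie in $\mathcal C_c$. Now apply Theorem 3.3 and Theorem 2.1(a). ∎

**Remark 3.** The constant $c$ is asymptotically sharp as $\rho\to\infty$. Let $\xi$ be centred with values $-\rho$ and $1/\rho$. Taking $\lambda=\rho/c$ shows that $\xi\in\mathcal C_c$ forces $e^{1/(2c)}\le1+\rho^{-2}$, hence $c\ge\rho^2/2$. By Theorem 2.1(b) and differentiation at intensity zero, this lower bound applies to Corollary 3.2 as well.

## 4. Application

### 4.1 Application to KKT conditions

The true-parameter version of the KKT conditions for a weighted Lasso asks that each coordinate of the score be bounded by its weight. Belloni et al. (2012) calibrated self-normalized weights by moderate deviation theory, under third-moment conditions. For compound Poisson responses we obtain two finite-sample statements.

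*Non-negative dictionaries.* Let $Y_1,\dots,Y_n$ be independent DCP variables with finite means $m_i$, and let $v_{ij}\ge0$ be fixed for $j\le p$. The NB score of Zhang and Wu (2019), with a non-negative dictionary $(\phi_j)$, corresponds to $v_{ij}=\phi_j(x_{ij})\theta/(\theta+m_i)$. Here $\theta$ need not be the true dispersion. Let $0<\epsilon<1/2$ and $x=\Phi^{-1}(1-\epsilon/p)$. By Corollary 3.1 and the union bound, with probability at least $1-\epsilon(1+C/x^2)$,
$$\sum_iv_{ij}(Y_i-m_i)\le x\Big\{\sum_iv_{ij}^2(Y_i-m_i)^2\Big\}^{1/2}\quad\text{for all }j\le p.$$
This is the side of the KKT conditions that concerns inactive coordinates when the coefficients are constrained to be non-negative. As $p\to\infty$, the Gaussian Bonferroni threshold thus has level at most $\epsilon(1+o(1))$, uniformly in $n$ and in the cluster laws.

*Stratified log-linear regression.* Let $Y_{il}$ be independent DCP counts, with finitely many observations $l$ in each stratum $i\le n$. Suppose that $Y_{il}$ has intensity $\nu_ie^{z_{il}^\top\beta^*}$ and cluster law $\alpha(i)$. The covariates $z_{il}\in\mathbb R^p$ are fixed, while $\nu_i>0$ and $\alpha(i)$ are arbitrary and unknown. This includes the fixed-effects NB model of Hausman, Hall and Griliches (1984).

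Let $\pi_{il}(\beta)\propto e^{z_{il}^\top\beta}$ sum to one over $l$. The conditional Poisson score of stratum $i$ has coordinates
$$U_{ij}(\beta)=\sum_l\Big\{z_{ilj}-\sum_{l'}\pi_{il'}(\beta)z_{il'j}\Big\}Y_{il}.$$
Put $\rho(\beta)=\max_{i,l}\pi_{il}(\beta)^{-1/2}$. By Corollary 3.2, for $x\ge1$ and with probability at least $1-16pxe^{-x^2/2}$, the true parameter satisfies
$$\Big|\sum_iU_{ij}(\beta)\Big|\le\frac{2+\rho(\beta)}{\sqrt2}\,x\Big\{\sum_iU_{ij}(\beta)^2\Big\}^{1/2}\quad\text{for all }j\le p.\tag{11}$$
For each $\beta$, both sides can be computed from the data. So (11) defines a finite-sample confidence set that needs no dispersion estimate and no moment of the counts.

### 4.2 Student's test

Let $Y_1,\dots,Y_n$, with $n\ge2$, be independent positive multiples of DCP variables with a common finite mean $m$. Observed rates with unequal exposures and unequal dispersions are an example. Let $t_n$ be Student's statistic for the mean $m$. When the sample variance vanishes, set $t_n=+\infty$ if $\bar Y>m$ and $t_n=0$ otherwise. Efron's identity relating $t_n$ to $T$, together with (4), gives for every $u>0$
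$$P(t_n\ge u)\le(1+C/x^2)\,\bar\Phi(x),\qquad x=u\sqrt{\frac n{n-1+u^2}}.$$

## 5. Appendix: Proofs

### 5.1 Proof of Theorem 2.1

(a) The bound exceeds one for $1\le x\le2.4$, so let $x\ge2.4$. Put
$$\delta=2/x^2,\qquad\theta=1/(1-\delta),\qquad c'=\theta c,\qquad k(u)=e^{u-c'u^2/2}.$$
For $X\in\mathcal C_c$, both $k(X)^\theta$ and $e^{X-cX^2/2}$ have mean at most one. By convexity of the exponential,
$$\frac{k^\theta-1}\theta\ge k-1+\delta(1-k+k\log k),\qquad e^{u-cu^2/2}-1\ge k-1+\frac{\delta c'u^2k}2.$$
Averaging the two inequalities gives
$$\mathrm Ek(X)\le1-\frac\delta2\,\mathrm E\{1-(1-X)k(X)\}.\tag{12}$$

Let $r(u)=\int_0^uc'vk(v)\,dv\ge0$. We claim that $r(u)\le4.5\{1-(1-u)k(u)\}$.

- For $u\le1$, we have $r(u)\le e(1-e^{-c'u^2/2})$ and $(1-u)e^u\le1$.
- For $u>1$, the braces are at least one, and $r(u)\le\int_0^\infty ve^{v-v^2/2}dv=1+\sqrt{2\pi e}\,\Phi(1)<4.5$.

By (12), therefore,
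$$\mathrm Ek(\lambda X_i)\le p_i(\lambda):=1-\frac\delta9\,\mathrm Er(\lambda X_i),\qquad-p_i'(\lambda)=\frac\delta9\,\mathrm E\{c'\lambda X_i^2k(\lambda X_i)\}.$$
Independence yields
$$\mathrm E\big\{c'\lambda V^2e^{\lambda S-c'\lambda^2V^2/2}\big\}\le-\frac9\delta\,\frac d{d\lambda}\prod_ip_i(\lambda).$$
Integrate over $\lambda>0$ and substitute $v=\sqrt{c'}\lambda V$. Since $0\le p_i\le1$,
$$\mathrm E\Big\{\mathbf 1_{V>0}\int_0^\infty ve^{vT/\sqrt{c'}-v^2/2}dv\Big\}\le\frac9\delta.$$
On $\{T\ge\sqrt c\,x\}$ we have $T/\sqrt{c'}\ge y:=\sqrt{x^2-2}$, so the inner integral is at least $\sqrt{2\pi}\,y\Phi(y)e^{y^2/2}$. Since $y\ge0.8x$ and $\Phi(y)\ge0.97$, Markov's inequality proves (a).

(b) Since $T\le\sqrt n$, the assumed bound makes $\mathrm E\exp\{T_+^2/(2c)\}$ at most polynomial in $n$. For every $\lambda>0$, this expectation is at least $(\mathrm Ee^{\lambda X-c\lambda^2X^2/2})^n$. Take $n$th roots and let $n\to\infty$. ∎

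### 5.2 Proof of Theorem 3.2

It suffices to treat $x\ge x_0$, where $x_0$ is a large absolute constant. Tilting by $g$ is the conjugate method of Shao (1997) and Jing, Shao and Wang (2003). Here the remainder in (3) takes the place of a Lyapunov condition.

For $\lambda>0$ put $\xi_i=\lambda X_i$ and
$$W_i=\log g(\xi_i),\qquad a_i=1-\mathrm Eg(\xi_i),\qquad A_i=\mathrm E\,\xi_i^2g(\xi_i),$$
$$R_i=\mathrm E\min(\xi_i^4,1),\qquad\Delta_i=\xi_i^2-A_i.$$
A subscript $I$ denotes the sum over $i\in I$, and no subscript denotes the sum over all $i$. Theorem 3.1 gives $\kappa R_i\le a_i<1$, and clearly $A_i\le C$. On $\{T\ge x\}$,
$$W=\lambda S-\frac{\lambda^2V^2}2\ge\frac{x^2}2-\frac{(\lambda V-x)^2}2.\tag{13}$$

Let $q(u)=4(1-e^{-u^2/4})$ and $Q(\lambda)=\sum_i\mathrm Eq(\xi_i)$. The function $Q$ is non-decreasing, and $q$ is comparable to $\min(u^2,1)$. Put $\tau=\sum_i\mathrm E\min(|\xi_i|^3,1)$. Since $|u^2g(u)-q(u)|\le C\min(|u|^3,1)$, the Cauchy–Schwarz inequality gives
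$$|A-Q|\le C\tau\le C\sqrt{QR},\qquad\text{and hence}\qquad Q\le2A+CR.\tag{14}$$

*Step 1: exponential moments of the normalizer.* For $|t|\le1/8$, Taylor's formula gives
$$\mathrm E\{g(\xi_i)e^{t\Delta_i}\}\le(1-a_i+tA_i+Ct^2R_i)e^{-tA_i}\le e^{-a_i+Ct^2R_i}.$$
Fix an absolute $s\in(0,1/8]$ so small that this is at most $e^{-a_i/2}$ for $|t|\le s$. Then, for every $I$,
$$\mathrm Ee^{W_I+s|\Delta_I|}\le2e^{-a_I/2}.\tag{15}$$
Also $\mathrm E\{\xi_i^2g(\xi_i)e^{\pm s\Delta_i}\}\le C\,\mathrm E\,\xi_i^2e^{-\xi_i^2/4}$, and $\lambda Q'(\lambda)=2\sum_i\mathrm E\,\xi_i^2e^{-\xi_i^2/4}$. Therefore
$$\mathrm E\{\lambda^2V^2e^{W+s|\Delta|}\}\le C\lambda Q'(\lambda)e^{-a/2}.\tag{16}$$

*Step 2: reduction to one scale.* Let $\delta\in(0,1)$ be a small absolute constant. Call $\lambda$ *regular* if
$$|A(\lambda)-x^2|\le\delta x^2\qquad\text{and}\qquad R(\lambda)\le\delta^2x^2.$$
For $t\in[1/2,2]$ we have $R(t\lambda)\le16R(\lambda)$ and $|q(tu)-t^2q(u)|\le C\min(u^4,1)$. If $\lambda$ is regular, (14) then shows that both $Q(t\lambda)$ and $A(t\lambda)$ equal $x^2\{t^2+O(\delta)\}$.

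Because $Q$ is monotone, any two regular scales have ratio $1+O(\delta)$. Because $A$ is continuous, it takes the value $x^2$ within a ratio $1+O(\delta)$ of any regular scale. We can thus fix $\delta$ so that, if regular scales exist, there is $\lambda_*$ with
$$A(\lambda_*)=x^2,\qquad Q(\lambda_*)\le Cx^2,\qquad|\lambda/\lambda_*-1|\le s/8\ \text{ for all regular }\lambda.$$

Let $E_1=\{T\ge x,\ |\lambda_*V-x|\le sx/2\}$, with $E_1=\emptyset$ if no scale is regular. Let $E_2=\{T\ge x\}\setminus E_1$.

On $E_2$, for $x\ge x_0$, no $\lambda$ with $|\lambda V-x|\le1$ is regular. These $\lambda$ form a set of $d\lambda/\lambda$-measure at least $1/x$. For each of them,
$$W\ge(x^2-1)/2,\qquad\lambda V\ge1,\qquad|\Delta|\ge|A-x^2|-3x.$$
By Fubini's theorem and (16),
$$P(E_2)\le Cxe^{-x^2/2+3sx}\int_{\lambda\text{ not regular}}e^{-s|A-x^2|-a/2}\,Q'(\lambda)\,d\lambda.$$
If $\lambda$ is not regular, then $|A-x^2|+R\ge\delta^2x^2$. With (14) and $a\ge\kappa R$, this gives $s|A-x^2|+a/2\ge(x^2+Q)/C$. The integral is thus at most $Ce^{-x^2/C}$, and
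$$P(E_2)\le Cx^{-3}e^{-x^2/2}.\tag{17}$$

*Step 3: normal approximation under the tilt.* From now on $\lambda=\lambda_*$, so that $\Delta=\lambda^2V^2-x^2$ and $|\lambda V-x|\le|\Delta|/x$. By (13), on $E_1$,
$$W\ge\frac{x^2}2-\eta,\qquad\eta=\min\Big(\frac{\Delta^2}{2x^2},\frac{s|\Delta|}4\Big).\tag{18}$$
Hence $P(E_1)\le2e^{-x^2/2-a/2}$ by (15). If $a\ge6\log x$, this bound and (17) prove the theorem. So assume $a<6\log x$. By (14), $\tau+a\le Cx\sqrt a$.

Define $dP^*=e^WdP/\mathrm Ee^W$. The $W_i$ are independent under $P^*$, and $\mathrm Ee^{W_I}\le e^{-a_I}$. Pointwise,
$$g\log^2g=u^2g+O(\min(|u|^3,1)),\qquad g|\log g|^3=O(\min(|u|^3,1)),$$
$$g\log g=g-1+O(\min(u^2,1)).$$
The last relation gives $\{\mathrm Eg(\xi_i)W_i\}^2\le C(a_i^2+R_i)\le Ca_i$. So if $a_i\le1/2$,
$$\operatorname{Var}^*W_i\ge A_i-C\,\mathrm E\min(|\xi_i|^3,1)-Ca_i,\qquad\mathrm E^*|W_i-\mathrm E^*W_i|^3\le C\,\mathrm E\min(|\xi_i|^3,1).$$
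If $a_i>1/2$, then $A_i\le Ca_i$.

Let $I$ satisfy $A_I\ge x^2/3$. Under $P^*$, the sum of the $W_i$ over $\{i\in I:a_i\le1/2\}$ has variance
$$\sigma_I^2\ge A_I-Cx\sqrt a\ge x^2/4.$$
The Berry–Esseen theorem bounds its Kolmogorov distance from the normal law with the same mean and variance by $C\sigma_I^{-3}$ times the sum of the third absolute central moments. This is at most
$$b:=C\sqrt a/x^2.$$
Conditioning on the remaining indices, we obtain for every interval $J$
$$P^*(W_I\in J)\le|J|/x+2b.\tag{19}$$
The function $e^{-(w-w_0)}\mathbf 1_{w\ge w_0}$ has integral $1$ and total variation $2$, for every $w_0$. The same conditioning, with $I=\{1,\dots,n\}$, therefore gives
$$P(W\ge x^2/2)\le e^{-x^2/2-a}\Big(\frac1{\sigma_I\sqrt{2\pi}}+2b\Big)\le\frac{\varphi(x)}x\,e^{-a}\Big(1+\frac{C\sqrt a}x\Big).\tag{20}$$

*Step 4: the boundary layer.* Since $A_i\le C$, we can split the indices into sets $I_1,I_2$ with $A_{I_1},A_{I_2}\ge x^2/3$. Note that $e^{s|\Delta|/2}\le e^{s|\Delta_{I_1}|}+e^{s|\Delta_{I_2}|}$. Applying (15) to one set and (19) to the other gives, for every interval $J$,
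$$\mathrm E\{e^{W+s|\Delta|/2};\ W\in J\}\le4e^{-a/2}(|J|/x+2b).$$
For an integer $j\ge1$, consider the event
$$\{x^2/2-\eta\le W<x^2/2,\ \ j-1\le|\Delta|<j\}.$$
On it, $W$ lies in a fixed interval of length $j^2/(2x^2)$, and $W+s|\Delta|/2\ge x^2/2+s(j-1)/4$. Summing over $j$ yields
$$P(x^2/2-\eta\le W<x^2/2)\le Ce^{-x^2/2-a/2}(x^{-3}+b).\tag{21}$$

Combining (18), (20) and (21), and using $C\sqrt a/x\le a/2+C^2/(2x^2)$, we find
$$P(E_1)\le\frac{\varphi(x)}x\,e^{-a/2}\Big(1+\frac a2+\frac C{x^2}\Big)\le\frac{\varphi(x)}x\Big(1+\frac C{x^2}\Big).$$
Adding (17) and using Mills' inequality $\varphi(x)/x\le(1+x^{-2})\bar\Phi(x)$ completes the proof. ∎

## 6. Summary and discussion

A finite mean cluster size does not give exponential concentration of a compound Poisson integral on any deterministic scale. After self-normalization, it does give a Gaussian bound for the upper tail of sums of independent integrals with non-negative integrands, at every level and every sample size. For mean-zero integrands bounded by a multiple of their root mean square, both tails are sub-Gaussian without any moment condition.

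Three questions remain. We have not computed the constant in (4), so numerical work must at present use the bound $8xe^{-x^2/2}$. We do not know whether Theorem 3.3 extends to $1\le c<5/2$. Finally, the weights in Section 4.1 depend on the parameter being tested. They give tests and confidence sets directly, but an oracle inequality for a Lasso with estimated weights needs a further argument.
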